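# On the Limits of Parametric Primal Tests of the Front-Door Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya and Nabi (2022) test the front-door model by reweighting the data so that a Verma constraint becomes a conditional independence. They give a primal and a dual choice of weights, and ask whether theory supports the better empirical performance of the primal test. We show that it does not in general.

Let the anchor be continuous, the other variables binary, and the treatment model logistic and correct. Fix a logistic outcome model on any $d$ basis functions of the anchor. Except at a number of treatment slopes bounded in terms of $d$, the following holds for every confounded outcome law satisfying the constraint. For almost every logistic mediator mechanism with treatment-specific slopes, **no value of the outcome coefficients** makes the primal weights produce the independence. Correctly modeled dual weights always do.

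For linear outcome regressions on $d$ basis functions including the constant, correct specification under the null with confounded means is possible at no more than $d(d-1)$ nonzero logistic slopes. This bound is attained. For bounded continuous anchors, an analytic treatment link escapes the obstruction exactly when its inverse is rational. Finally, with a binary anchor, the Gaussian primal Wald test asymptotically rejects almost every front-door model with a finite confounder and Gaussian noise, even if its mean model is saturated.

## 1 Introduction

Front-door adjustment (Pearl, 1995) identifies the effect of a treatment $A$ on an outcome $Y$ through a mediator $M$, despite hidden confounding of $A$ and $Y$. Bhattacharya and Nabi (2022), henceforth BN, showed that under a faithfulness condition its assumptions can be checked using a Verma constraint between $Y$ and an anchor $Z$.

Substituting regression models directly into that constraint invites the *g-null paradox*, in which the models exclude the hypothesis being tested. BN therefore use weighting. Their *primal* weights come from treatment and outcome models, and their *dual* weights come from a mediator model. The primal test did better in their experiments, and they left open whether this has a theoretical basis.

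We ask whether a richer outcome model can make the primal test valid. Misspecification alone does not settle this, because errors in the weights can cancel. Our contributions are as follows.

(i) For a binary outcome, a continuous anchor and logistic models, we rule out these cancellations. The result covers every fixed finite basis and every coefficient vector, outside finitely many treatment slopes and a null set of mediator slopes (Theorem 1).

(ii) For linear outcome regressions and a continuous anchor, we find the largest number of logistic slopes that a basis can accommodate. For bounded anchors, we also classify the analytic treatment links for which a finite basis suffices (Theorem 2).

(iii) For a binary anchor, we show that the Gaussian primal test has limiting type I error one at almost every front-door model with a finite confounder and Gaussian noise (Theorem 3).

These results concern the tests of BN. They leave the graphical criterion of that paper untouched.

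**Related work:** Robins and Wasserman (1997) proved the paradox for a main-effects linear outcome model paired with a logistic model, and remarked that a few interactions do not remove it. Evans and Didelez (2024) discuss multilinear outcome models and give a parameterization that avoids the problem. McGrath et al. (2022) and Bong et al. (2024) describe the paradox as a general feature of unsaturated or nonlinear parametric models. We know of no earlier proof for arbitrary bases. Theorem 2 supplies one, together with the exceptions. These discussions concern the g-formula itself, whereas Theorems 1 and 3 concern the primal-weighted law. Guo et al. (2023) develop flexible and doubly robust tests of the same constraint, which our results do not rule out.

## 2 Problem Setup & Motivation

Throughout, $A$ and $M$ are binary and $Z$ is real. The anchored front-door model has edges $Z\to A\to M\to Y$ and $Z\to M$, and a hidden common cause $U$ of $A$ and $Y$. Write
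$$\pi_a(z)=p(A=a\mid z),\qquad g(m\mid a,z)=p(m\mid a,z),\qquad f(y\mid z,a,m)=p(y\mid z,a,m).$$
We assume that $\pi$ and $g$ are positive. Statements about functions of $z$ hold almost surely, and a *continuous* anchor is one without atoms. Let $\sigma(t)=1/(1+e^{-t})$.

We use two conditions.

**(V)** The kernel $q(y\mid z,m)=\sum_a\pi_a(z)f(y\mid z,a,m)$ does not depend on $z$.

**(R)** For some $m$, $f(\cdot\mid Z,0,m)\ne f(\cdot\mid Z,1,m)$ with positive probability.

Condition (V) is the Verma constraint, and it holds in every anchored front-door model. Condition (R) says that the confounding is visible, and is what we mean by a confounded outcome law. Under (V), it follows from BN's relevance assumption that $Z$ and $Y$ are dependent given $(A,M)$. Indeed, if (R) fails then $f=q$, which is free of $z$. Neither condition involves $g$.

Given a working outcome model $f^*$, put $q^*=\sum_a\pi_af^*$. The primal and dual weights are
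$$w^{\rm p}=\frac{q^*(Y\mid Z,M)}{\pi_A(Z)f^*(Y\mid Z,A,M)},\qquad w^{\rm d}=\frac{g(M\mid a_0,Z)}{g(M\mid A,Z)},$$
where $a_0$ is a fixed treatment value. We say that weights *restore independence* if the reweighted law of $Y$ given $(Z,M)$ does not depend on $Z$. This is the hypothesis that the second stage of either test examines.

Under dual weighting, that conditional law is $q$. Under primal weighting, it is proportional to
$$q^*(y\mid z,m)\sum_a g(m\mid a,z)\frac{f(y\mid z,a,m)}{f^*(y\mid z,a,m)},\tag{1}$$
which also gives $q$ when $f^*=f$.

In particular, suppose all variables are discrete, all cells are occupied, and all models are fitted by empirical frequencies. Then both weightings give exactly the same empirical law of $Y$ given $(Z,M)$. The question is what happens once the outcome model is restricted.

## 3 Logistic Outcome Models

Let $Y$ be binary, and let $v:\mathbb R\to\mathbb R^d$ be any measurable map. Its coordinates may be polynomials, splines, indicators, or features learned elsewhere. We allow all interactions with treatment and mediator:
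$$f^*(1\mid z,a,m)=\sigma\big(\beta_{am}\cdot v(z)\big).\tag{2}$$
The weights use the true $\pi$.

**Theorem 1.** *For each $d$ there is a finite $N(d)$ with the following property. For every continuous $Z$ and every $v$ as above, there is a set $E$ of at most $N(d)$ real numbers such that the next statement holds.*

*Let $\pi_1(z)=\sigma(b_0+bz)$ with $b\notin E$. Let $f$ be any positive binary outcome law satisfying (V) and (R), and let*
$$g(1\mid a,z)=\sigma(\alpha_a+\xi_az).$$
*Then for Lebesgue-almost every $(\xi_0,\xi_1)$ and every $(\alpha_0,\alpha_1)$, no coefficients in (2) make the primal weights restore independence.*

The coefficients may depend on the entire data distribution. So however (2) is fitted, if the fit converges, the limiting second-stage hypothesis is false although (V) is true. On the same distributions, a four-parameter mediator regression gives exact dual weights.

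The idea of the proof is as follows (all proofs are in the appendices). Suppose that cancellation in (1) were possible for too many slopes. Then the cancelling coefficients could be chosen analytically in the slope. Ax's theorem on exponentials turns such a family into a cancellation in which all linear predictors are affine functions of free real variables. The basis has then disappeared, and elementary arguments give a contradiction. We apply this reduction twice. The mediator slopes exclude cancellation between the treatment arms, and the treatment slope excludes cancellation within them.

Front-door models satisfying the hypotheses exist for every $(b_0,b)$. Take a fair sign $U$, distinct $c_0,c_1\in(1/4,3/4)$, and
$$p(A=1\mid z,U)=\pi_1(z)\{1+U\pi_0(z)\},\qquad p(Y=1\mid m,U)=c_m+U/4.$$
Then $f(1\mid z,a,m)=c_m+\{a-\pi_1(z)\}/4$.

The exceptional set cannot be dropped. For bounded $Z$, $b_0=0$ and small $\varepsilon$, take $f(1\mid z,1,m)=1/2+\varepsilon$ and $f(1\mid z,0,m)=1/2-\varepsilon e^{bz}$. This law satisfies (V) and (R), and needs only one basis function besides the constant. Hence $N(d)\ge d-1$.

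## 4 Linear Outcome Models

For linear regressions we can count exactly how often correct specification is possible. Let $Y$ be real with finite conditional means $\mu_{am}(z)=\mathbb E[Y\mid z,a,m]$. Let $V$ be a $d$-dimensional space of measurable functions of $Z$ that contains the constants. Let $\pi_1(z)=F(b_0+bz)$.

Call $(b_0,b)$ *compatible with $V$* if some law with this treatment mechanism satisfies (V), has every $\mu_{am}\in V$, and has $\mu_{0m}\ne\mu_{1m}$ for some $m$. The residual distribution is unrestricted.

**Theorem 2.** *Let $Z$ be continuous.*

*(a) If $F=\sigma$, at most $d(d-1)$ nonzero slopes $b$ occur in compatible pairs. For every $d$ and every bounded continuous $Z$, some $V$ attains this bound.*

*(b) Let $Z$ be bounded, and let $J$ be the convex hull of its support. Let $F:I\to(0,1)$ be nonconstant and real analytic on an open interval, and put $\Theta=\{(b_0,b):b_0+bJ\subset I\}$. If $F$ is not a rational function, then for every finite-dimensional $V$ the compatible pairs form a Lebesgue-null subset of $\Theta$. If $F$ is rational, a single finite-dimensional space of polynomials is compatible with all of $\Theta$.*

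*Both existence claims are realized by anchored front-door models with binary $Y$.*

Thus accommodating $K$ nonzero logistic slopes takes more than $\sqrt K$ basis functions, and this order is best possible. Switching to a probit, complementary log-log or cauchit link still leaves only a null set of compatible pairs.

Linear probability models for both treatment and outcome do escape the obstruction. With an $A\times Z$ interaction, they admit confounded front-door laws with exact primal weights at every parameter in $\Theta$.

## 5 Binary Anchors and Gaussian Outcome Models

Theorem 1 does not extend verbatim to continuous outcomes. For $0<\phi<1$, the bridge density $h$ of Wang and Louis (2003) satisfies $\int\sigma(t+y)h(y)\,dy=\sigma(\phi t)$. With $t=b_0+bz$ and $\pi_1=\sigma(t)$, define
$$\pi_1f(y\mid z,1,m)=\sigma(t/\phi+y)h(y),\qquad \pi_0f(y\mid z,0,m)=\{1-\sigma(t/\phi+y)\}h(y).$$
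Conditions (V) and (R) hold. The log likelihood ratio between the arms is $y+(1/\phi-1)t$, which is also that of a Gaussian linear model. Primal weights depend on $f^*$ only through this ratio, so an incorrect Gaussian model can give exact weights.

We therefore study the fitted Gaussian test directly. We take a binary anchor, as in BN's simulations, so that saturated means are available.

Let $U$ have $k\ge2$ states and be independent of $Z$. Let the tables $p(z)$, $p(u)$, $p(a\mid z,u)$ and $p(m\mid a,z)$ be arbitrary and positive, and let
$$Y=r(M,U)+s\,\epsilon,\qquad s>0,\tag{3}$$
where $\epsilon$ is independent standard normal noise. The parameters are the tables, the values of $r$, and $s$. Every member of this family is an anchored front-door model.

Estimate $\pi$ by empirical frequencies. Fit a constant-variance Gaussian outcome model by maximum likelihood. Its mean may range over any fixed linear space of functions of $(z,a,m)$ that contains $1,z,a,m$, including the saturated one. Let $\hat\tau$ be the coefficient of $Z$ in the primal-weighted least squares regression of $Y$ on $(1,Z,M)$.

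**Theorem 3.** *For Lebesgue-almost every parameter in (3), under i.i.d. sampling, $\hat\tau$ converges almost surely to a nonzero limit. Hence any test that rejects when $|\hat\tau|$ exceeds a threshold tending to zero in probability, such as the Wald test, rejects with probability tending to one. With empirical dual weights, the corresponding limit is zero at every parameter.*

The limit is analytic in the parameters, so one nonzero value suffices. In the example that we compute, it is cubic in the strength of confounding. The distortion can therefore be small at moderate sample sizes. We make no claim about its size in BN's particular simulations.

## 6 Conclusion

The primal test has no general advantage over the dual test. In the setting of Theorem 1, enlarging a logistic outcome model to any fixed finite basis repairs the primal weights at only finitely many treatment slopes, apart from a null set of mediator mechanisms. In the setting of Theorem 3, saturating the mean does not restore the level.

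Our results do not cover bases that grow with the sample or that are built from the fitted treatment model, such as the residual $A-\hat\pi_1(Z)$. Nor do they cover parameterizations that impose (V) directly (Evans and Didelez, 2024). Theorem 1 may exclude the null set $\xi_0=\xi_1$, and its proof gives no explicit upper bound on $N(d)$.

# Appendix

Appendix A reduces arbitrary bases to affine predictors. Appendix B treats the affine cases, and Appendix C proves the theorems.

## A Removing the Basis

We use two published results.

**(T1)** The structure $\mathbb R_{\rm an,exp}$ is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). Its definable sets include all sets described by first-order formulas in polynomials and $\exp$. We need the following standard consequences (van den Dries, 1998).

- A definable set is a finite union of connected analytic manifolds, called cells. Their number is uniformly bounded over a definable family.
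- A definable set with empty interior is Lebesgue null.
- If a coordinate projection of a definable set has nonempty interior, the projection has an analytic section over some open box.

**(T2)** Let $h_1,\dots,h_n$, $n\ge1$, be real analytic functions on a box that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(h_1,\dots,h_n,e^{h_1},\dots,e^{h_n})$ has transcendence degree at least $n+1$ over $\mathbb R$ (Ax, 1971).

Let $X$ be a random vector with values in a set $\mathcal X$. Its coordinates include a continuous variable $Z$ and a vector $v\in\mathbb R^d$. For $\lambda\in(0,\infty)^l$, $t\in\mathbb R^p$ and $\eta\in\mathbb R^2$, let $P(x,\lambda,t,\eta)$ and $Q(x,\lambda,t,\eta)$ be real polynomials in $x$, $\lambda$, the $e^{t_i}$ and the $e^{\eta_a}$.

For $\theta=(b,\alpha,\beta_0,\beta_1,\lambda)$ with $b,\alpha\in\mathbb R^p$, put
$$P_x(\theta)=P\big(x,\lambda,\alpha+bz,(\beta_0\cdot v,\beta_1\cdot v)\big),$$
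and define $Q_x$ likewise. Let $E$ be the set of $b$ that extend to some $\theta$ with $P_X(\theta)=0$ almost surely and $\Pr\{Q_X(\theta)\ne0\}>0$.

**Lemma 1.** *Suppose that for every $x\in\mathcal X$, every $\lambda$ and every affine map $\eta:\mathbb R^p\to\mathbb R^2$,*
$$P(x,\lambda,t,\eta(t))=0\ \text{ for all }t\quad\Longrightarrow\quad Q(x,\lambda,t,\eta(t))=0\ \text{ for all }t.\tag{4}$$
*Then $E$ is Lebesgue null. If $p=1$, its cardinality has a finite bound depending only on $P$, $Q$ and $d$.*

The first step below is a standard Noetherianity argument. The second adapts the predimension method for exponential fields (see Kirby, 2010).

*Proof.* **Step 1: boundedly many equations suffice.** Let $\Sigma$ be the support of $X$, and put $S_P=\bigcap_{x\in\Sigma}\{P_x=0\}$. By continuity, $P_X(\theta)=0$ almost surely exactly when $\theta\in S_P$.

Let $n$ be the dimension of $\theta$. We construct finite intersections $S_j\supset S_P$ of these zero sets such that $S_j\setminus S_P$ lies in a definable set of dimension at most $n-j$. Start with the whole parameter space as $S_0$.

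Decompose $S_j$ into cells. A cell of dimension greater than $n-j$ has a nonempty relatively open subset in $S_P$, so it lies in $S_P$ by analyticity. For each cell not contained in $S_P$, add one equation $P_x=0$, $x\in\Sigma$, that does not hold identically on it. This equation cuts the cell down to a set of smaller dimension. The resulting intersection is $S_{j+1}$.

Hence $S_{n+1}=S_P$. By (T1), the number of equations used is bounded independently of $\Sigma$. The same holds for $S_Q$.

The set $E$ is the projection of $S_P\setminus S_Q$, so it belongs to a definable family depending only on $P$, $Q$ and $d$. If $E$ has empty interior, both conclusions follow from (T1). Otherwise there is an analytic section $b\mapsto\theta(b)\in S_P\setminus S_Q$ over a box. We show that this is impossible.

**Step 2: independent exponentials.** Work in the fraction field of the analytic functions on that box. Let $L$ be the subfield generated over $\mathbb R$ by the coordinates of $\theta(b)$. Let $W\subset L$ be the real span of these coordinates and $1$.

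For a $\mathbb Q$-subspace $\mathbb R\subset\Gamma\subset W$ with $\dim_{\mathbb Q}(\Gamma/\mathbb R)<\infty$, set
$$\delta(\Gamma)=\dim_{\mathbb Q}(\Gamma/\mathbb R)-\operatorname{trdeg}_L L(e^\Gamma).$$
By (T2), $\delta(\Gamma)\le\operatorname{trdeg}_{\mathbb R}L<\infty$. Choose $\Gamma$ to maximize $\delta$.

If $u_1,\dots,u_r\in W$ are $\mathbb Q$-independent modulo $\Gamma$, then $e^{u_1},\dots,e^{u_r}$ are algebraically independent over $L(e^\Gamma)$. Otherwise, adjoining the $u_j$ to $\Gamma$ would increase $\delta$.

**Step 3: specialization.** For each nonzero $\rho\in\mathbb Q^p$, the functions $b\mapsto\rho\cdot(\alpha(b)+bz)$, $z\in\mathbb R$, are distinct modulo constants. Since $\Gamma/\mathbb R$ is countable, the $p$ coordinates of $\alpha(b)+bz$ are $\mathbb Q$-independent modulo $\Gamma$ for all but countably many $z$.

Fix $b^*$ in the box. Because $Z$ has no atoms, we can choose $x\in\Sigma\cap\mathcal X$ with this independence property and with $Q_x(\theta(b^*))\ne0$. Put
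$$h=(\alpha+bz,\ \beta_0\cdot v,\ \beta_1\cdot v)\in W^{p+2}.$$

The coordinates of $h$ generate a free abelian subgroup of $W/\Gamma$. Lift a basis of it to $u=(u_1,\dots,u_r)$. Then $h=\kappa+Du$, where $\kappa\in\Gamma^{p+2}$ and $D$ is an integer matrix whose first $p$ rows are independent.

The identity $P(x,\lambda,\kappa+Du)=0$ is a Laurent polynomial relation among the $e^{u_j}$ over $L(e^\Gamma)$. By Step 2, all its coefficients vanish. These coefficients are analytic functions of $b$, and evaluating them at $b^*$ gives
$$P\big(x,\lambda(b^*),\kappa(b^*)+Dy\big)=0\qquad\text{for all }y\in\mathbb R^r.$$
The affine space $\kappa(b^*)+D\mathbb R^r$ contains $h(b^*)$ and projects onto the first $p$ coordinates. It therefore contains the graph of an affine map $\eta(t)$ through $h(b^*)$. On this graph $P$ vanishes, while $Q$ is nonzero at $h(b^*)$. This contradicts (4). ∎

## B Two Affine Identities

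For $\eta\in\mathbb R^2$, write $p_a=\sigma(\eta_a)$ and $\bar p=\pi_0p_0+\pi_1p_1$. For $\gamma>0$ and $f_0,f_1\in(0,1)$, define
$$B_a=f_a\frac{\bar p}{p_a}-\gamma(1-f_a)\frac{1-\bar p}{1-p_a}.\tag{5}$$
Then
$$B_a=0\quad\Longleftrightarrow\quad \operatorname{logit}f_a=\log\gamma+\eta_a-\operatorname{logit}\bar p.\tag{6}$$
With $\pi_1=\sigma(t)$, also define
$$\Phi(t,\eta,\gamma)=\sum_a\pi_a\,\sigma(\log\gamma+\eta_a-\operatorname{logit}\bar p).$$

**Lemma 2.** *If $\eta:\mathbb R\to\mathbb R^2$ is affine and $\Phi(t,\eta(t),\gamma)=c$ for all $t$, then $\eta_0\equiv\eta_1$.*

*Proof.* Suppose not. We first show that $c=\sigma(\log\gamma)$.

If the two affine functions have different slopes, evaluate $\Phi$ where they cross. If their slopes agree, then $p_0/p_1$ and $(1-p_0)/(1-p_1)$ are bounded. As $t\to\infty$ we then have $\pi_1\to1$ and $\eta_1-\operatorname{logit}\bar p\to0$, which gives the same value.

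Now fix $t$ with $p_0\ne p_1$. Put $\zeta=\gamma(1-\bar p)/\bar p$ and $T(x)=\zeta x/(1-x+\zeta x)$. Then
$$\sum_a\pi_aT(p_a)=\Phi=\sigma(\log\gamma)=T(\bar p).$$
Unless $\zeta=1$, the function $T$ is strictly convex or strictly concave on $(0,1)$. So $\zeta=1$, that is, $\bar p=c$. This holds for all but at most one $t$.

Letting $t\to\infty$ gives $p_1\to c\in(0,1)$, so the affine function $\eta_1$ is the constant $\operatorname{logit}c$. Letting $t\to-\infty$ gives the same for $\eta_0$, a contradiction. ∎

**Lemma 3.** *Fix $\pi_1,f_0,f_1\in(0,1)$ and $\gamma>0$. If $\eta:\mathbb R^2\to\mathbb R^2$ is affine and*
$$\sigma(t_0)B_0(\eta(t))+\sigma(t_1)B_1(\eta(t))=0\qquad\text{for all }t,$$
*then $B_0(\eta(t))\equiv0$.*

*Proof.* Suppose not. On a nonempty open set, $\sigma(t_1)/\sigma(t_0)=-B_0/B_1$.

If $\eta$ were constant along a direction $w\ne0$, differentiating the logarithm along $w$ would give $w_1\{1-\sigma(t_1)\}=w_0\{1-\sigma(t_0)\}$ on that set. This forces $w=0$. So $\eta$ is a bijection, and $B_0$ and $B_1$ have the same zeros in the $\eta$-plane.

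Put $R=p_1/p_0$ and $S=(1-p_1)/(1-p_0)$. Then
$$B_0=f_0(\pi_0+\pi_1R)-\gamma(1-f_0)(\pi_0+\pi_1S),$$
$$B_1=f_1(\pi_1+\pi_0/R)-\gamma(1-f_1)(\pi_1+\pi_0/S).$$
Off the diagonal $\eta_0=\eta_1$, the pair $(R,S)$ ranges over the whole open set
$$\mathcal O=\{R,S>0:(R-1)(S-1)<0\},$$
as is seen by solving $p_0=(1-S)/(R-S)$. At $\eta=(-s,s)$ we have $(R,S)=(e^s,e^{-s})$. So $B_0$ takes both signs, and it has a zero.

Suppose there is a zero off the diagonal. The equation $B_0=0$ describes the line $S=\ell R+\ell'$, where
$$\ell=\frac{f_0}{\gamma(1-f_0)},\qquad \ell'=(\ell-1)\frac{\pi_0}{\pi_1}.$$
This line meets $\mathcal O$ in a set containing a segment, and $B_1$ vanishes there. Along the line $B_1$ is a rational function of $R$, so it vanishes identically. Its pole at $R=0$ can cancel only if $\ell'=0$. But then $\ell=1$, and the line $R=S$ misses $\mathcal O$, a contradiction.

So there is a common zero on the diagonal, where $R=S=1$. This gives $f_a=\gamma(1-f_a)$ for both $a$. Substituting, we obtain
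$$\frac{\sigma(t_1)}{\sigma(t_0)}=\frac{\pi_1}{\pi_0}RS=\frac{\pi_1}{\pi_0}\,\frac{\sigma'(\eta_1)}{\sigma'(\eta_0)}$$
off the diagonal, and everywhere by continuity. The right side has a critical point at $\eta=0$, while the left side has none. This is a contradiction. ∎

## C Proofs

**Theorem 1:**

*Proof.* Apply Lemma 1 with $p=1$, $X=(Z,v(Z))$ and $\lambda=(\gamma,c)$. Let $P$ be $\Phi-c$ with its positive denominators cleared, and let $Q=e^{\eta_1}-e^{\eta_0}$. Lemma 2 verifies (4). We obtain a set $E$ of at most $N(d)$ slopes, depending only on $v$ and the law of $Z$.

Fix $b\notin E$, $b_0$ and $f$, and choose $m$ as in (R). Put $f_a=f(1\mid z,a,m)$ and $\eta_a=\beta_{am}\cdot v(z)$. By (1), if the weights restore independence, the reweighted odds of $Y=1$ at this $m$ equal a constant $\gamma>0$. In the notation of (5),
$$g(m\mid0,Z)B_0+g(m\mid1,Z)B_1=0\quad\text{almost surely}.\tag{7}$$

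Apply Lemma 1 again, now with $p=2$, $\lambda=\gamma$ and $X=(Z,v,\pi_1,f_0,f_1)$. The last three coordinates of $X$ lie in $(0,1)$. Let $P$ and $Q$ be $\sigma(t_0)B_0+\sigma(t_1)B_1$ and $B_0$, with positive denominators cleared. Lemma 3 verifies (4).

We have $g(m\mid a,z)=\sigma(\pm(\alpha_a+\xi_az))$, with the sign determined by $m$. So there is a null set of slopes $(\xi_0,\xi_1)$ outside which (7) implies $B_0=B_1=0$ almost surely. This holds simultaneously for all intercepts, all outcome coefficients and all $\gamma$.

In that case (6) applies to both arms, with two consequences. First, by (V),
$$\Phi(b_0+bZ,\eta,\gamma)=\sum_a\pi_af_a$$
is almost surely a positive constant. Second, by (R),
$$\eta_1-\eta_0=\operatorname{logit}f_1-\operatorname{logit}f_0$$
is nonzero with positive probability. Together these say that $b\in E$, a contradiction. ∎

**Theorem 2:**

*Proof.* **Reduction.** Let $O=F/(1-F)$. For a compatible pair, choose $m$ with $\mu_{0m}\ne\mu_{1m}$, and let $c$ be the mean of $q(\cdot\mid m)$. By (V), the functions $u_0=c-\mu_{0m}$ and $u_1=\mu_{1m}-c$ satisfy
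$$u_0=O(b_0+bz)\,u_1,\qquad u_0,u_1\in V,\quad u_1\ne0.\tag{8}$$

Conversely, suppose that $Z$ and $u_1$ are bounded and (8) holds. Take a fair sign $U$, any positive mediator mechanism, distinct $c_0,c_1\in(1/4,3/4)$, and
$$p(A=1\mid z,U)=\pi_1(z)\{1+\varepsilon Uu_1(z)\},\qquad p(Y=1\mid m,U)=c_m+U/4.$$
For small $\varepsilon>0$ this is a front-door model. Its regressions are $\mu_{1m}=c_m+\varepsilon u_1/4$ and $\mu_{0m}=c_m-\varepsilon u_0/4$, so the pair is compatible.

Next we remove the measurable basis. In (a), let $\mathcal R$ be the ring of finite real linear combinations of the functions $e^{\lambda z}$, $\lambda\in\mathbb R$. In (b), let it be the ring of germs of real analytic functions along $J$. In both cases $\mathcal R$ is an integral domain whose nonzero elements are almost surely nonzero at $Z$. So the measurable functions of $Z$, modulo null sets, form a vector space over the fraction field $K$ of $\mathcal R$.

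Choose a $K$-basis of the $K$-span of $V$. Since $V$ has finite real dimension, we can rescale this basis so that all elements of $V$ have coordinates in $\mathcal R$. Equation (8) then holds coordinate by coordinate.

**(a)** We use the usual leading-term argument. Assign to each nonzero $u\in V$ the pair $(j,\lambda)$, where $j$ indexes its first nonzero coordinate and $\lambda$ is the largest exponent in that coordinate. Elements with distinct pairs are linearly independent over $\mathbb R$, so at most $d$ pairs occur.

Multiplication by $e^{b_0+bz}$ changes $(j,\lambda)$ to $(j,\lambda+b)$. By (8), each compatible $b\ne0$ is therefore a difference of two among at most $d$ numbers. There are at most $d(d-1)$ such differences.

For sharpness, let $V$ be spanned by $e^{\lambda_iz}$, where $\lambda_i=2^{i-1}-1$ for $1\le i\le d$. The $d(d-1)$ nonzero differences $b=\lambda_i-\lambda_j$ are distinct. Each satisfies (8) with $u_1=e^{\lambda_jz}$.

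**(b)** If $F$ is rational, write $O=P_0/P_1$ in lowest terms. Then $u_a=P_a(b_0+bz)$ solves (8) in a fixed space of polynomials.

Conversely, suppose the compatible pairs do not form a null set. Let $W\subset\mathcal R$ be the finite-dimensional real span of all coordinates of elements of $V$, with basis $w^1,\dots,w^n$. Fix $z_0\in J$. The elements of $W$ extend holomorphically to a common disc $|z-z_0|<2\rho$.

For a compatible pair, put $t=b_0+bz_0$. By (8), the $2n$ germs at $z_0$
$$w^j(z),\qquad O\big(t+b(z-z_0)\big)\,w^j(z)\qquad(1\le j\le n)$$
are linearly dependent. Equivalently, all $2n\times2n$ minors of their matrix of Taylor coefficients vanish. Each minor is analytic in $(t,b)\in I\times\mathbb R$ and vanishes on a set that is not null. So it vanishes identically.

Fix $t\in I$. For every $b>0$ there are now $w_0,w_1\in W$, with $w_1\ne0$, such that
$$O\big(t+b(z-z_0)\big)=w_0(z)/w_1(z)$$
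near $z_0$. Thus $O$ continues meromorphically to the disc of radius $2\rho b$ about $t$. Since $b$ is arbitrary, it continues to all of $\mathbb C$.

By compactness of the unit sphere and Hurwitz's theorem, there is a constant $C$ such that every nonzero element of the complex span of $W$ has at most $C$ zeros in $|z-z_0|\le\rho$. For any $\zeta\in\mathbb C$, the function $w_0-\zeta w_1$ is nonzero, because $O$ is nonconstant. So $O$ takes the value $\zeta$ at most $C$ times within distance $\rho b$ of $t$.

Letting $b\to\infty$, we see that $O$ takes every value at most $C$ times in $\mathbb C$. By Picard's great theorem $O$ is rational, and so is $F=O/(1+O)$. ∎

**Theorem 3:**

*Proof.* The parameter space is open and connected. The fitted mean and variance converge almost surely to the population least squares values $\mu^*$ and $s_*^2\ge s^2$, which are analytic in the parameters. Suppressing $(z,m)$, the limiting weight in arm $a$ is
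$$w=1+\frac{\pi_{1-a}}{\pi_a}\Lambda,\qquad \Lambda=\exp\left\{\frac{\Delta(Y-\mu_a^*)-\Delta^2/2}{s_*^2}\right\},\qquad \Delta=\mu^*_{1-a}-\mu^*_a.$$

For nuisance values near their limits, both $w$ and $w|Y|$ are bounded by an integrable envelope $Ce^{C|Y|}$. The uniform law of large numbers gives $\hat\tau\to\tau$, the population weighted regression coefficient.

The weighted moments are finite sums of Gaussian exponential moments, and the weighted Gram matrix is positive definite. So $\tau$ is real analytic. It remains to find one parameter with $\tau\ne0$.

Partition the states of $U$ into two groups of probability $1/2$, coded by $S=\pm1$. Let $Z$ be fair, and let $M$ be an independent fair coin. Write $\pi=\pi_1(z)$, with $\pi_1(0)=1/2$ and $\pi_1(1)=1/4$. Set
$$p(A=1\mid z,S)=\pi+S\pi(1-\pi),\qquad Y=\varepsilon S+\epsilon.$$

Then $\mathbb E[S\mid z,a]=a-\pi$ and $\operatorname{Var}(S\mid z,a)=1-\pi_{1-a}^2$. The true mean $\varepsilon(a-\pi)$ lies in every permitted mean space, so it equals $\mu^*_a$. Also
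$$s_*^2=1+\varepsilon^2(1-\omega),\qquad \omega=\mathbb E[\pi(1-\pi)]=\tfrac7{32},\qquad \Delta=(1-2a)\varepsilon.$$

In a cell $(z,a,m)$, the residual $Y-\mu_a^*$ has variance $s_*^2+\varepsilon^2(\omega-\pi_{1-a}^2)$. Its cumulant generating function $H(t)$ differs from its quadratic term by $O(\varepsilon^3|t|^3)$, and their derivatives differ by $O(\varepsilon^3t^2)$. Evaluating at $t=\Delta/s_*^2$ as $\varepsilon\downarrow0$ gives, within the cell,
$$\mathbb E\Lambda=e^{H(t)-t\Delta/2}=1+O(\varepsilon^4),$$
$$\mathbb E[Y\Lambda]=\mathbb E\Lambda\,\{\mu_a^*+H'(t)\}=\mu^*_{1-a}+(1-2a)\varepsilon^3(\omega-\pi_{1-a}^2)+O(\varepsilon^5).$$
Since $\pi_0\mu_0^*+\pi_1\mu_1^*=0$, it follows that
$$\pi_a\mathbb Ew=1+O(\varepsilon^4),\qquad \pi_a\mathbb E[wY]=(1-2a)\pi_{1-a}(\omega-\pi_{1-a}^2)\varepsilon^3+O(\varepsilon^5).$$

Summing over $a$, the weighted mean of $Y$ given $(z,m)$ is free of $m$ and equals
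$$\tfrac12(1-2\pi)\{1-\pi(1-\pi)-\omega\}\,\varepsilon^3+O(\varepsilon^5).$$
Taking the difference between $z=1$ and $z=0$ gives
$$\tau=\tfrac{19}{128}\,\varepsilon^3+O(\varepsilon^5),$$
which is nonzero for small $\varepsilon>0$. Hence the zero set of $\tau$ is Lebesgue null.

Under the limiting dual weights, the law of $Y$ given $(z,m)$ is $q(y\mid m)$. Its mean is affine in the binary variable $m$, so the coefficient of $Z$ is zero. ∎
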